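\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Div}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

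\title{Universal Approximation of Transport Maps by\\
Phase-Controlled Free Schr\"odinger Flows on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantum-hydrodynamic generative modeling, samples follow the
characteristics (Bohmian trajectories) of a free Schr\"odinger wave, and
the initial phase is the only control. We study which transports can be
approximated in this way on the torus $(\R/2\pi\Z)^d$, in units
$\hbar=m=1$. For the uniform reference density and a fixed terminal time
$T$, the sampling maps of smooth phases are dense among \emph{all} Borel
maps, for convergence in measure, if and only if $d\ge2$ and $T/\pi$ is
irrational. The approximating waves may have zeros. For $d\ge2$ and any
smooth positive reference, zero-free waves suffice if $T$ is small,
depending on the map and the accuracy.

These results come from a flexibility theorem for trajectories. Let
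$d\ge2$ and $T\le2\pi$, and fix a smooth zero-free solution with periodic
initial phase. Every continuous stochastic process whose one-time laws are
the Born densities of this solution is a limit in law of characteristic
flows, obtained by perturbations of the initial phase that tend to zero in
$C^\alpha$ for all $\alpha<\frac12$. The exponent is sharp: the flow is
stable under perturbations that tend to zero in $C^\alpha$ for some
$\alpha>\frac12$. For Schwartz waves on $\R^d$, it is stable for every
$\alpha>0$. Universality on $\R^d$, $d\ge2$, still holds on compact sets if
the variance of a Gaussian reference is allowed to grow.
\end{abstract}

{\small\emph{AMS MSC (2020):} Primary: 35Q41, 35Q93; Secondary: 81Q93,
34C29, 35Q49, 68T07}

\section{Introduction}\label{sec:intro}

A deterministic generative model applies a map to samples of a simple
reference distribution. A basic question about any such model is which
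maps it can approximate. Neural ordinary differential equations in
dimension at least two are universal in this respect
(\textit{cf}.~\cite{LiLinShen,RuizZuazua}). The proofs use the freedom to
change the velocity field at every instant.

Antil, Kaltenbach, and Shah \cite{AKS} proposed a model, called QH-GEM,
that gives up this freedom. A reference density $\rho_0$ is fixed, one real
function $\theta$ is chosen, and everything else is determined by
\begin{subequations}\label{eq:model}
\begin{alignat}{2}
 \ii\,\partial_t\Psi&=-\tfrac12\Delta\Psi\,,
 &\qquad \Psi(\cdot,0)&=\sqrt{\rho_0}\,e^{\ii\theta}\,,\label{eq:schr}\\
 \partial_tX_t(x)&=\Im\tfrac{\nabla\Psi}{\Psi}(X_t(x),t)\,,
 &\qquad X_0(x)&=x\,.\label{eq:char}
\end{alignat}
\end{subequations}
We have set $\hbar=m=1$; in other units, $T$ stands for $\hbar T/m$. The
\emph{sampling map} $X_T$ carries $\rho_0$ to the Born density
$|\Psi(\cdot,T)|^2$. In \cite{AKS}, where the equations are posed on
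$\R^d$, this map is computed for isotropic Gaussians. Under a bound on the
acceleration, it is also shown to follow a prescribed gradient direction
for short times. The general range of the model is left open.

One would expect this range to be small. The velocity is locally a
gradient, it cannot be steered after time zero, and the control has one
component while a map has $d$. We show that, in the periodic setting and
for $d\ge2$, none of these features obstructs approximation.

The mechanism is as follows. A ripple in the initial phase with amplitude
$\Lambda^{-1/2}$ and wave number $\Lambda$ carries probability
$\Lambda^{-1}$ at speed $\Lambda$. As $\Lambda\to\infty$, it disappears
from the density but drags the samples with a velocity of order one. On a
torus, the ripple never leaves. Interference then allows the initial phase
to store a whole time-dependent schedule of shear flows.

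\paragraph{Relation to previous work and novelty.}
Almost sure existence of the trajectories of smooth waves is due to Berndl
\textit{et al.} \cite{BDGPZ}; see also \cite{TT}. In the semiclassical
limit with a fixed phase profile, they converge to classical rays before
the first caustic, but in general not afterwards \cite{FKMS}. Deotto and
Ghirardi \cite{DG} pointed out that adding a divergence-free current to
\eqref{eq:char} gives a different law of motion with the same one-time
statistics. Nelson's diffusion \cite{Nelson} has these statistics too. In
the setting of Theorem~\ref{thm:paths}, all such alternatives with
continuous paths turn out to be limits of the unmodified law
\eqref{eq:char}. The recent controllability theorems in
\cite{BP,Nersesyan} steer the wave function by external controls that act
during the evolution, and the sampling scheme of Savinson \textit{et al.}
\cite{Savinson} starts from a prescribed path of densities. We control the
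trajectories themselves, without any potential. We know of no earlier
universality theorem for the maps generated by \eqref{eq:model}.

Several of our tools are classical. The drag of a wave on particles is the
Stokes drift \cite{Stokes}, and the use of small, fast oscillations to
produce a prescribed quadratic effect goes back to Nash \cite{Nash}. The
slow Schr\"odinger evolution of envelopes along rational directions of the
torus is central in \cite{AM}. We also use the generation of Lie brackets
by oscillating controls \cite{KJ}, and the approximation of
measure-preserving maps and generalized flows by permutations of cubes
\cite{Brenier,Shnirelman,BG}. The main new steps are the proof that a
\emph{real initial phase} can encode enough time-dependent drifts, and a
stability estimate in which the perturbation need not be small pointwise or
bounded in energy.

\paragraph{Main contributions.}
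The reference density is smooth and positive throughout
Sections~\ref{sec:model}--\ref{sec:maps}.
\begin{itemize}
\item \emph{Universal approximation at a fixed time.} For the uniform
reference on $\T^d$, sampling maps are dense in measure among all Borel
maps exactly when $d\ge2$ and $T/\pi\notin\mathbb Q$. For other references,
with $d\ge2$ and $T\notin2\pi\N$, a map can be approximated exactly when
its image law can (Theorems~\ref{thm:reduction} and~\ref{thm:universal}).
\item \emph{Flexibility of trajectories.} For $d\ge2$, $T\le2\pi$, and a
zero-free solution with smooth periodic phase, every law on continuous
paths with the Born marginals is approximated using phase perturbations
that are small in $C^\alpha$, $\alpha<\frac12$ (Theorem~\ref{thm:paths}).
\item \emph{Sharpness.} At a smooth solution, the flow is stable under
phase perturbations that are small in $C^\alpha$, for $\alpha>\frac12$ on
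$\T^d$ and, with Schwartz data, for $\alpha>0$ on $\R^d$
(Theorem~\ref{thm:stable} and Corollary~\ref{cor:sharp}).
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:model} fixes the setting. Section~\ref{sec:currents}
converts phase ripples into prescribed currents. Sections~\ref{sec:paths}
and~\ref{sec:maps} apply this to path laws and to sampling maps.
Section~\ref{sec:stability} proves the stability theorem.

\section{The Periodic Model and Its Characteristic Flow}\label{sec:model}

In this section, we collect notation and two elementary facts about flows.

\subsection{Wave functions and phases}

We write $\T^d=(\R/2\pi\Z)^d$ and normalize $\dd x$ on $\T^d$ to have mass
one. We fix a positive probability density $\rho_0\in C^\infty(\T^d)$ and
put $\mu_0\coloneqq\rho_0\,\dd x$. A \emph{phase} is a function
$\theta\in C^\infty(\T^d;\R)$. With $S(t)\coloneqq e^{\ii t\Delta/2}$, it
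determines
\[
 \Psi_0^\theta\coloneqq\sqrt{\rho_0}\,e^{\ii\theta},\qquad
 \Psi^\theta(\cdot,t)\coloneqq S(t)\Psi_0^\theta,\qquad
 \rho^\theta\coloneqq|\Psi^\theta|^2,\qquad
 \mu^\theta_t\coloneqq\rho^\theta(\cdot,t)\,\dd x\,.
\]
The velocity $\bv^\theta\coloneqq\Im(\nabla\Psi^\theta/\Psi^\theta)$ is
smooth on $\Omega^\theta\coloneqq\{\Psi^\theta\ne0\}\subseteq
\T^d\times[0,T]$. We omit the superscript when $\theta$ is fixed. We call
$\theta$ \emph{vacuum-free} if $\Omega^\theta=\T^d\times[0,T]$. In that
case, the periodic version of the standing hypothesis
\cite[Assumption~2.1]{AKS} holds.

Fourier series give the Galilean and revival identities
\begin{alignat}{2}
 S(t)(e^{\ii p\cdot x}f)&=e^{\ii p\cdot x-\ii|p|^2t/2}\,(S(t)f)(x-pt)\,,
 &\qquad&p\in\Z^d\,,\label{eq:galilei}\\
 S(2\pi)f&=f\circ\mathsf s\,,
 &&\mathsf s(x)\coloneqq x+(\pi,\dots,\pi)\,.\label{eq:revival}
\end{alignat}
For $\alpha\in[0,1]$, let
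$\|f\|_\alpha\coloneqq\sum_{p\in\Z^d}(1+|p|)^\alpha|\widehat f(p)|$. This
is an algebra norm, it is preserved by $S(t)$, and it controls the norms of
$C^\alpha$ and $H^\alpha$. Our perturbations will be sequences of phases
with
\begin{equation}\label{eq:small}
 \|\vartheta_n\|_\alpha\to0\quad\text{for every }\alpha\in[0,\tfrac12)\,.
\end{equation}
Then $\Psi^{\theta+\vartheta_n}\to\Psi^\theta$ in the same norms, uniformly
in time. In particular, if $\theta$ is vacuum-free, so is
$\theta+\vartheta_n$ for large $n$.

\subsection{Characteristic flows and additional currents}

Let $X^\theta_t$ be the flow of $\bv^\theta$. Curves are lifted to $\R^d$
whenever we subtract points. Almost every trajectory exists in
$\Omega^\theta$ up to time $T$, and
\begin{equation}\label{eq:equiv}
 [X^\theta_t]_\#\mu_0=\mu^\theta_t\quad\text{for all }t\in[0,T]\,.
\end{equation}
For Schwartz solutions on $\R^d$, this is contained in \cite{BDGPZ,TT}. The
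argument of \cite{TT} applies on $\T^d$. Indeed, by the continuity
equation, the surviving trajectories have density $\rho$ on the set they
occupy. The expected total variation of $\log\rho$ along a trajectory is
therefore at most
\[
 \iint\bigl(|\partial_t\rho|+|\bv||\nabla\rho|\bigr)
 \le\iint\bigl(|\Psi||\Delta\Psi|+2|\nabla\Psi|^2\bigr)<\infty\,,
\]
so almost no trajectory approaches a zero.

For a smooth vector field $\bw$ on $\T^d\times[0,T]$, let $X^{\theta,\bw}$
be the flow of $\bv^\theta+\bw/\rho^\theta$ in $\Omega^\theta$. Let
$O^{\theta,\bw}$ be the open set of initial points whose trajectories exist
up to time $T$. We call $\bw$ \emph{exact} if $\Div\bw=0$ and
$\int\bw\,\dd x=0$ at every time. Equivalently, the $(d-1)$-form
$\iota_\bw\dd x$ is exact.

\begin{lemma}[Change of variables]\label{lem:change}
On some time interval, let $\Phi_t$ be a smooth family of
orientation-preserving diffeomorphisms of $\T^d$ with
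$\partial_t\Phi_t=\bv(\Phi_t,t)$. Suppose that $\Phi_t$ carries a fixed
smooth positive density $\bar\rho$ to $\rho(\cdot,t)$. If $\bz$ is exact
and $g_t$ is the flow of $\bz/\bar\rho$, then the curves
$t\mapsto\Phi_t(g_t(x))$ are integral curves of $\bv+\bw/\rho$ for an exact
field $\bw$.
\end{lemma}

\begin{proof}
Define $\bw/\rho$ as the pushforward of $\bz/\bar\rho$ by $\Phi_t$. Since
$\Phi_t^*(\rho\,\dd x)=\bar\rho\,\dd x$, we have
$\Phi_t^*(\iota_\bw\dd x)=\iota_\bz\dd x$, and pullback preserves
exactness.
\end{proof}

\begin{lemma}[Comparison of trajectories]\label{lem:gronwall}
Let $\mathbf V$ be a smooth vector field on a relatively open subset
$\Omega$ of $\T^d\times[0,T]$ or $\R^d\times[0,T]$. Let $K$ be a compact
set of initial points whose integral curves $X_t(x)$ exist up to time $T$.
There are a compact neighborhood $N\subseteq\Omega$ of their graphs and
constants $C,\delta_0>0$ with the following property. If $x\in K$,
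$\delta\le\delta_0$, and a continuous curve $Y$ with $Y(0)=x$ satisfies
\begin{equation}\label{eq:defect}
 \Bigl|Y(t)-x-\int_0^t\mathbf V(Y(s),s)\,\dd s\Bigr|\le\delta
\end{equation}
up to its exit time from $N$, then it does not leave $N$, and
$|Y(t)-X_t(x)|\le C\delta$.
\end{lemma}

\begin{proof}
Let $N$ be the union of the closed tubes of a small radius $r$ around the
curves. The field $\mathbf V$ is uniformly Lipschitz on their
cross-sections. Gr\"onwall's inequality gives the bound as long as
$|Y(t)-X_t(x)|\le r$. Choose $\delta_0<r/C$.
\end{proof}

In particular, the trajectories starting in $K$ change little if
$\mathbf V$ is changed on $N$ by a small amount in $L^1_tL^\infty_x$.

\section{Realization of Divergence-Free Currents by Phase Control}
\label{sec:currents}

In this section, we approximate $X^{\theta,\bw}$, for any exact $\bw$, by
genuine characteristic flows. We compute the drift of a ripple, combine
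drifts into shears, and combine shears into general currents.

\subsection{The mean drift of a phase ripple}

For $k\in\Z^d\setminus\{0\}$, let
$\langle f\rangle_k(x)\coloneqq\frac1{2\pi}\int_0^{2\pi}f(x+sk)\,\dd s$.
For $B\in C^\infty(\T^d;\mathbb C)$, define
\begin{equation}\label{eq:fkB}
 f_{k,B}(\cdot,t)\coloneqq
 \bigl\langle\,|S(t)(B\Psi_0)|^2-|S(t)(\overline B\Psi_0)|^2\,
 \bigr\rangle_k\,.
\end{equation}
The second term is present because a real ripple emits waves in both
directions.

\begin{proposition}[Mean drift]\label{prop:drift}
Let $\theta$ be a phase, let $\bw$ be a finite real linear combination of
fields $kf_{k,B}$, and let $K\subseteq O^{\theta,\bw}$ be compact. There
are phases $\vartheta_\Lambda$, $\Lambda\in\N$, such that
$\|\vartheta_\Lambda\|_\alpha=\cO(\Lambda^{\alpha-1/2})$ for
$\alpha\in[0,1]$ and
\[
 X^{\theta+\vartheta_\Lambda}=X^{\theta,\bw}+\cO(\Lambda^{-1/2})
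 \quad\text{uniformly on }[0,T]\times K\quad(\Lambda\to\infty)\,.
\]
\end{proposition}

\begin{proof}
The field $kf_{k,B}$ is quadratic in $B$ and changes sign under
$B\mapsto\overline B$. It is unchanged under
$(k,B)\mapsto(nk,B/\sqrt n)$, $n\in\N$. We can therefore write
\[
 \bw=\sum_{k\in\mathcal K}k\,\langle|A_k|^2\rangle_k\,,\qquad
 A_k(\cdot,t)\coloneqq S(t)(B_k\Psi_0)\,,\qquad B_{-k}=\overline{B_k}\,,
\]
where $\mathcal K=-\mathcal K\subset\Z^d\setminus\{0\}$ is finite, and
where $|k|=|l|$ with $k,l\in\mathcal K$ implies $l=\pm k$. Set
\[
 \vartheta=\vartheta_\Lambda\coloneqq\Lambda^{-1/2}
 \sum_{k\in\mathcal K}B_k(x)e^{\ii\Lambda k\cdot x}\,.
\]
This function is real and has the stated norms. Let $N$ be given by
Lemma~\ref{lem:gronwall} for $\bv+\bw/\rho$.

\emph{Expansion of the velocity.} Call a coefficient $b$ \emph{slow} if
$|b|+|\nabla b|+\Lambda^{-1}|\partial_tb|$ is bounded on $N$, uniformly in
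$\Lambda$. Products and conjugates of slow coefficients are slow. Put
\[
 \phi_p\coloneqq\Lambda p\cdot x-\tfrac12\Lambda^2|p|^2t\,,\qquad
 z_k\coloneqq\frac{\ii A_k(x-\Lambda kt,t)}{\Psi(x,t)}\,e^{\ii\phi_k}\,.
\]
The coefficient of $e^{\ii\phi_k}$ in $z_k$ is slow. The Taylor remainder
$R\coloneqq e^{\ii\vartheta}-1-\ii\vartheta+\frac12\vartheta^2$ satisfies
$\|R\|_0=\cO(\Lambda^{-3/2})$ and $\|R\|_1=\cO(\Lambda^{-1/2})$. By
\eqref{eq:galilei}, we thus have $\Psi^{\theta+\vartheta}=(1+h)\Psi$ on
$N$, with
\[
 h=\Lambda^{-1/2}\sum_{k\in\mathcal K}z_k
 +\Lambda^{-1}\sum_{p\in\mathcal K+\mathcal K}c_pe^{\ii\phi_p}+R'\,.
\]
Here, the $c_p$ are slow, $R'=\cO(\Lambda^{-3/2})$, and
$\nabla R'=\cO(\Lambda^{-1/2})$. For large $\Lambda$, the perturbed wave
has no zero in $N$. From
$\bv^{\theta+\vartheta}-\bv=\Im((1-h)\nabla h)+\cO(|h|^2|\nabla h|)$, we
obtain
\begin{equation}\label{eq:velocity}
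 \bv^{\theta+\vartheta}=\bv+\Lambda^{1/2}\sum_kk\Re z_k
 +\sum_{p\ne0}p\Re(c_pe^{\ii\phi_p})-\sum_{k,l}k\Re(z_kz_l)
 +\cO(\Lambda^{-1/2})\,.
\end{equation}

\emph{Averaging.} Let $Y$ be a trajectory of $\bv^{\theta+\vartheta}$
starting in $K$, followed up to its exit time from $N$. Then
$\dot Y=\cO(\Lambda^{1/2})$. For functions evaluated along $Y$, write
$f\simeq g$ if $\int_0^t(f-g)=\cO(\Lambda^{-1/2})$, uniformly in $t$ and
$Y$. If $b$ is slow and $\phi=\Lambda p\cdot x-\Lambda^2\omega t$ with
$\omega\ne0$, the chain rule gives
\begin{equation}\label{eq:ibp}
 be^{\ii\phi}=\frac{\ii}{\Lambda^2\omega}\frac{\dd}{\dd t}(be^{\ii\phi})
 +\frac{p\cdot\dot Y}{\Lambda\omega}\,be^{\ii\phi}+\cO(\Lambda^{-1})\,.
\end{equation}
In particular, $be^{\ii\phi}\simeq0$. This removes the last two sums in
\eqref{eq:velocity}. For the first sum, we use \eqref{eq:ibp} and insert
$\Lambda^{-1/2}\dot Y=\sum_ll\Re z_l+\cO(\Lambda^{-1/2})$:
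\[
 \Lambda^{1/2}\sum_kk\Re z_k
 \simeq\sum_k\frac{2k\,(k\cdot\dot Y)}{\Lambda^{1/2}|k|^2}\Re z_k
 \simeq\sum_{k,l}\frac{k\,(k\cdot l)}{|k|^2}
 \Re(z_kz_l+z_k\overline{z_l})\,.
\]
By \eqref{eq:ibp}, only the terms $z_k\overline{z_l}$ with $l=\pm k$
remain. Those with $l=-k$ add up to
$-\sum_kk\Re(z_k\overline{z_{-k}})$, which vanishes because the summand is
odd in $k$. Hence,
\[
 \dot Y\simeq\bv(Y,t)+\sum_kk\,\frac{|A_k(Y-\Lambda kt,t)|^2}{\rho(Y,t)}\,.
\]
Finally, $|A_k|^2-\langle|A_k|^2\rangle_k=k\cdot\nabla G_k$ for a smooth
periodic $G_k$, since the Fourier modes $p$ on the left have
$|k\cdot p|\ge1$. Along $Y$,
\[
 \frac{k\cdot\nabla G_k(Y-\Lambda kt,t)}{\rho(Y,t)}
 =-\frac1\Lambda\frac{\dd}{\dd t}\frac{G_k(Y-\Lambda kt,t)}{\rho(Y,t)}
 +\cO(\Lambda^{-1/2})\simeq0\,.
\]
As $\langle|A_k|^2\rangle_k$ is invariant under translations along $k$, we
conclude that $\dot Y\simeq\bv+\bw/\rho$. Lemma~\ref{lem:gronwall}
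completes the proof.
\end{proof}

\subsection{Shears with prescribed time dependence}

A vector $q\in\Z^d$ is \emph{primitive} if its entries have greatest common
divisor one. By a \emph{shear}, we mean a field
\begin{equation}\label{eq:shear}
 k\Re\bigl(c(t)e^{\ii q\cdot x}\bigr)\,,\qquad
 q\text{ primitive},\quad k\in\Z^d\setminus\{0\},\quad k\cdot q=0,\quad
 c\in C^\infty([0,T];\mathbb C)\,.
\end{equation}
The two terms in \eqref{eq:fkB} cannot be chosen independently. A
nondegeneracy condition compensates for this. We say that $\theta$
\emph{separates points along $k$} if the function
$s\mapsto\theta(x+sk)-\theta(y+sk)$ is nonconstant for all $x\ne y$ in
$\T^d$.

\begin{proposition}[Encoding of shears]\label{prop:shear}
\leavevmode
\begin{itemize}
\item[\rm(i)] Given finitely many $k\in\Z^d\setminus\{0\}$, the phases that
separate points along all of them are dense among all phases for
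$\|\cdot\|_1$.
\item[\rm(ii)] Let $T\le2\pi$ and let $\theta$ separate points along $k$.
Then each shear \eqref{eq:shear} with $c$ compactly supported in $(0,T)$ is
a uniform limit of real linear combinations of the fields $kf_{k,B}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) It suffices to approximate a trigonometric polynomial $\theta$. Choose
$p\in\Z^d$ that is not orthogonal to any of the given $k$. Set
$p_0\coloneqq Mp$ and $p_j\coloneqq(j+1)Mp+e_j$ for $1\le j\le d$. These
vectors generate $\Z^d$. If $M\in\N$ is large, then, for each $k$, the
numbers $|p_j\cdot k|$ are positive, distinct, and larger than $|l\cdot k|$
for all $l$ in the spectrum of $\theta$. Let
$\theta'\coloneqq\theta+\varepsilon\sum_j\cos(p_j\cdot x)$ with
$\varepsilon>0$. The Fourier coefficient of $s\mapsto\theta'(x+sk)$ at the
frequency $p_j\cdot k$ is $\frac\varepsilon2e^{\ii p_j\cdot x}$. These
coefficients determine $x\in\T^d$, so $\theta'$ separates points along $k$.

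(ii) Let $\nu$ be a real finite measure on $\T^d\times[0,T]$ that
annihilates all $f_{k,B}$. By the Hahn--Banach theorem, it suffices to show
that $\nu$ annihilates $c(t)e^{\ii q\cdot x}$. All these functions are
invariant under translations along $k$. After averaging, we may assume that
$\nu$ is invariant too. Define a distribution $\kappa$ on $\T^d\times\T^d$
by
\[
 \langle\kappa,f\otimes\overline g\rangle
 \coloneqq\int S(t)f\;\overline{S(t)g}\;\dd\nu\,.
\]
The hypothesis on $\nu$ says that
$\Psi_0(x)\overline{\Psi_0(y)}\,\kappa(x,y)$ takes the same value on
$B\otimes\overline B$ and $\overline B\otimes B$ for every $B$. By
polarization, this distribution is symmetric in $x$ and $y$. Since
$\rho_0>0$, this means that
\begin{equation}\label{eq:kernel}
 \kappa(y,x)=e^{2\ii(\theta(x)-\theta(y))}\kappa(x,y)\,.
\end{equation}
Both $\kappa$ and its transpose are invariant under
$(x,y)\mapsto(x+sk,y+sk)$, because $S(t)$ commutes with translations.
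Applying $k\cdot(\nabla_x+\nabla_y)$ to \eqref{eq:kernel}, we find
\[
 \bigl(k\cdot\nabla\theta(x)-k\cdot\nabla\theta(y)\bigr)\,\kappa=0\,.
\]
The support of $\kappa$ is invariant as well. Hence,
$\theta(x+sk)-\theta(y+sk)$ is constant in $s$ for every $(x,y)$ in the
support. By separation, $\kappa$ is supported on the diagonal.

Such a distribution involves only finitely many derivatives transversal to
the diagonal. Therefore,
\[
 \bigl\langle\kappa,e^{\ii q\cdot x}e^{\ii l\cdot(x-y)}\bigr\rangle
 =\int e^{-\ii(l\cdot q)t}\,e^{\ii q\cdot x-\ii|q|^2t/2}\,\dd\nu(x,t)
\]
is a polynomial in $l\in\Z^d$. It is bounded, and thus constant. Let
$\nu_q$ be the time marginal of $e^{\ii q\cdot x-\ii|q|^2t/2}\nu$. As $q$
is primitive, $l\cdot q$ takes every integer value. The image of $\nu_q$ on
$\R/2\pi\Z$ therefore has constant Fourier coefficients, so it is
concentrated at $0$. Since $T\le2\pi$, the measure $\nu_q$ vanishes on
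$(0,T)$, as required.
\end{proof}

\subsection{From shears to general currents}

Shears involve only primitive frequencies. One Lie bracket supplies
everything else, whatever the density $\rho$ is.

\begin{proposition}[Approximation by sums of shears]\label{prop:bracket}
Let $d\ge2$, let $\theta$ be a phase, let $\bw$ be exact, and let
$K\subseteq O^{\theta,\bw}$ be compact. Then $X^{\theta,\bw}$ is a uniform
limit on $[0,T]\times K$ of flows $X^{\theta,\bw'}$ in which $\bw'$ is a
finite sum of shears.
\end{proposition}

\begin{proof}
Write $(\ba\wedge\bb)_{li}\coloneqq a_lb_i-b_la_i$,
$(\Div M)_i\coloneqq\sum_l\partial_lM_{li}$, and
$[\ba,\bb]\coloneqq(\ba\cdot\nabla)\bb-(\bb\cdot\nabla)\ba$. For
divergence-free $\ba$ and $\bb$, we have
\begin{equation}\label{eq:bracket}
 \rho\,[\ba/\rho,\bb/\rho]=\Div\bigl((\ba\wedge\bb)/\rho\bigr)
 \quad\text{in }\Omega\,.
\end{equation}
Let $N$ be given by Lemma~\ref{lem:gronwall} for $\bv+\bw/\rho$. We have
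$\bw=\Div M$ for the antisymmetric matrix
$M_{li}\coloneqq\Delta^{-1}(\partial_lw_i-\partial_iw_l)$. After
subtracting a function of time from $M$, we may assume that
$\int\rho M\,\dd x=0$. If $P$ is a long partial sum of the Fourier series
of $\rho M$ in $x$, then $\Div(P/\rho)$ is uniformly close to $\bw$ on $N$.

We claim that $P=\sum_{j=1}^J\ba_j\wedge\bb_j$ with shears $\ba_j,\bb_j$.
Fix $p\in\Z^d\setminus\{0\}$. Consider all splittings $p=q+q'$ into
primitive vectors, and all integer vectors $k\perp q$ and $k'\perp q'$. The
resulting matrices $k\wedge k'$ span the antisymmetric matrices. Indeed,
after a change of basis in $GL_d(\Z)$, and the dual change for $k,k'$, we
may assume that $p=ne_1$ with $n\in\N$. For $j\ge2$ and $i\ne j$, take
\[
 q=e_j\,,\qquad q'=ne_1-e_j\,,\qquad k=e_i\,,\qquad k'=e_1+ne_j\,.
\]
The choice $i=1$ gives all $e_1\wedge e_j$, and the other choices then give
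all $e_i\wedge e_j$. Since $P$ has mean zero, it is a sum of terms
$\Re(c(t)ke^{\ii q\cdot x}\wedge k'e^{\ii q'\cdot x})$. The claim follows
from $\Re(\ba\wedge\bb)=\Re\ba\wedge\Re\bb-\Im\ba\wedge\Im\bb$.

Now we use oscillating controls, as in \cite{KJ}. Define
\begin{align*}
 \bw'&\coloneqq\sum_{j=1}^J\sqrt{2j\Lambda}\,
 \bigl(\ba_j\cos(j\Lambda t)+\bb_j\sin(j\Lambda t)\bigr)\,,\\
 H&\coloneqq\frac1\rho\sum_{j=1}^J\sqrt{\frac2{j\Lambda}}\,
 \bigl(\ba_j\sin(j\Lambda t)-\bb_j\cos(j\Lambda t)\bigr)\,.
\end{align*}
The field $\bw'$ is a finite sum of shears, and
$\bw'/\rho=\partial_tH+\cO(\Lambda^{-1/2})$ on $N$. Along a trajectory $Y$
of $\bv+\bw'/\rho$ in $N$, we have $\dot Y=\cO(\Lambda^{1/2})$ and
\[
 \dot Y=\bv+\frac{\dd H}{\dd t}-\Bigl(\frac{\bw'}\rho\cdot\nabla\Bigr)H
 +\cO(\Lambda^{-1/2})\,.
\]
The term $-((\bw'/\rho)\cdot\nabla)H$ equals
$\sum_j[\ba_j/\rho,\bb_j/\rho]$ plus finitely many terms
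$C(x,t)e^{\ii l\Lambda t}$, with $l\ne0$ and $C$ smooth and independent of
$\Lambda$. Integration by parts shows that the latter are $\simeq0$. By
\eqref{eq:bracket}, we get $\dot Y\simeq\bv+\rho^{-1}\Div(P/\rho)$.
Lemma~\ref{lem:gronwall} applies if we choose first $P$ and then $\Lambda$.
\end{proof}

\begin{theorem}[Realization of exact currents]\label{thm:currents}
Let $d\ge2$ and $0<T\le2\pi$. For every phase $\theta$ and every exact
field $\bw$, there are phases $\vartheta_n$ satisfying \eqref{eq:small}
such that
\[
 X^{\theta+\vartheta_n}\to X^{\theta,\bw}
 \quad\text{locally uniformly on }[0,T]\times O^{\theta,\bw}\,.
\]
If $\theta$ is vacuum-free, the convergence is uniform on
$[0,T]\times\T^d$.
\end{theorem}

\begin{proof}
Fix a compact set $K\subseteq O^{\theta,\bw}$ and $\alpha<\frac12$. We make
four successive changes.
\begin{enumerate}
\item Replace $\bw$ by a finite sum of shears
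(Proposition~\ref{prop:bracket}), and cut off their coefficients near
$t=0$ and $t=T$.
\item Replace $\theta$ by a phase $\theta'$, close in $\|\cdot\|_1$, that
separates points along the directions of these shears
(Proposition~\ref{prop:shear}(i)). This changes $\Psi$ and $\nabla\Psi$ by
a uniformly small amount.
\item Replace the sum of shears by a uniformly close linear combination of
the fields $kf_{k,B}$ associated with $\theta'$
(Proposition~\ref{prop:shear}(ii)).
\item Replace the resulting flow by $X^{\theta'+\vartheta_\Lambda}$ with
$\Lambda$ large (Proposition~\ref{prop:drift}).
\end{enumerate}
By these propositions and Lemma~\ref{lem:gronwall}, each change can be made
so that the trajectories starting in $K$ still exist and move arbitrarily
little. The norm $\|\theta'-\theta+\vartheta_\Lambda\|_\alpha$ is
arbitrarily small as well. Now let $K$ exhaust $O^{\theta,\bw}$ and let
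$\alpha\uparrow\frac12$.
\end{proof}

\begin{remark}[Exactness is necessary]
Let $\theta$ be vacuum-free and $\bw$ smooth. If $X^{\theta,\bw}$ is a
uniform limit as in Theorem~\ref{thm:currents}, it satisfies
\eqref{eq:equiv}, so that $\Div\bw=0$. By conservation of momentum, the
mean displacement of $X_t^{\theta+\vartheta_n}$ is
$t\int(\rho_0\nabla\theta-\vartheta_n\nabla\rho_0)\,\dd x$. In the limit,
this forces $\int\bw\,\dd x=0$. Thus, the theorem identifies all smooth
flows that arise as such uniform limits.
\end{remark}

\section{Realization of Arbitrary Path Laws}\label{sec:paths}

In this section, we pass from uniform convergence to convergence in law.
The condition on the mean displacement then disappears, because a small set
of samples can carry a large return current. The \emph{law} of a flow
$X^\theta$ is the image of $\mu_0$ under $x\mapsto(X^\theta_t(x))_t$.
Convergence of laws is narrow convergence on $C([0,T];\T^d)$.

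The following lemma is a variant of Shnirelman's approximation of
generalized incompressible flows \cite{Shnirelman}; see also \cite{BG}. We
prove it because we need exact fields and dimension two. We do not need
convergence of the action.

\begin{lemma}[Approximation of incompressible path laws]\label{lem:tiles}
Let $d\ge2$, and let $\mathbf P$ be a Borel probability measure on
$C([0,T];\T^d)$ whose one-time marginals all equal $\dd x$. Then
$\mathbf P$ is a limit of laws of flows of exact fields with uniformly
distributed initial point.
\end{lemma}

\begin{proof}
\emph{Discretization.} Fix $\varepsilon>0$. Choose $0=t_0<\dots<t_n=T$ such
that, with $\mathbf P$-probability at least $1-\varepsilon$, the path
oscillates by at most $\varepsilon$ on every $[t_{j-1},t_j]$. Divide $\T^d$
into $L$ congruent cubic \emph{cells} of diameter at most $\varepsilon$.
The \emph{itinerary} of a path is the list of its cells at the times $t_j$.
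The laws of itineraries with uniform marginals form a rational polytope.
Choose a point $\gamma$ in it with rational coordinates, within
$\varepsilon$ in total variation of the law induced by $\mathbf P$.

Divide each cell into $M^d$ congruent cubic \emph{sites}, where $M$ is a
common multiple of the denominators of $\gamma$ and $n/M^d\le\varepsilon$.
Call the content of a site a \emph{tile}. Assign itineraries to the tiles,
consistently with their initial cells, so that their frequencies are given
by $\gamma$.

\emph{Moving the tiles.} During $(t_{j-1},t_j)$, we permute the tiles so
that each reaches the next cell of its itinerary. Such permutations exist
because $\gamma$ has uniform marginals. Choose one with the fewest cycles.
If tiles in two different cycles had the same destination cell, exchanging
their destination sites would merge the cycles. Hence, there are at most
$L$ cycles.

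We carry out a cycle $c_1\to c_2\to\dots\to c_r\to c_1$ by the successive
transpositions $(c_{r-1}\,c_r),\dots,(c_1\,c_2)$. The tile starting at
$c_r$ is called \emph{exceptional}. Every other tile of the cycle is moved
by one transposition only. Each transposition is performed by swaps of
adjacent sites, forward and then backward along a shortest lattice path.
Intermediate tiles move by one site and return. Consequently, a
nonexceptional tile makes one trip along a shortest lattice path to its
destination, and is otherwise within one site of its origin or destination.
Over all $n$ steps, the fraction of exceptional tiles is at most
$n/M^d\le\varepsilon$.

\emph{Smooth swaps.} Two sites adjacent in the direction $e_1$, say, form a
box $R\times R'$, where $R$ is a rectangle in the $(x_1,x_2)$-plane
centered at the origin. Choose a norm $\mathsf n$ on this plane, smooth
away from zero, whose unit ball fills almost all of $R$. By homogeneity,
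all nontrivial orbits of $\nabla^\perp\mathsf n^2$ have the same period. By
symmetry, half a period gives the map $-\id$, which exchanges the two
sites. Multiply the field by a cutoff depending on $\mathsf n$ and on the
remaining coordinates. This gives a smooth field, compactly supported in
the box, that performs the swap outside a set of arbitrarily small measure.
It is divergence-free and has mean zero.

There are finitely many swaps. Concatenating them smoothly in time, we
obtain an exact field whose flow moves all points with their tiles, except
on a set of measure at most $\varepsilon$. Couple this flow with
$\mathbf P$ through the itineraries. With probability at least
$1-4\varepsilon$, the two paths stay within distance $C(d)\varepsilon$ at
all times.
\end{proof}

By Moser's theorem \cite{Moser}, there is a diffeomorphism $\Phi$ of
$\T^d$, isotopic to the identity, with $\Phi_\#\dd x=\mu_0$.

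\begin{theorem}[Realization of all processes with Born marginals]
\label{thm:paths}
Let $d\ge2$, let $0<T\le2\pi$, and let $\theta$ be a vacuum-free phase. For
a Borel probability measure $\mathbf P$ on $C([0,T];\T^d)$, the following
are equivalent:
\begin{itemize}
\item[\rm(i)] the marginal of $\mathbf P$ at time $t$ is $\mu_t^\theta$ for
every $t\in[0,T]$;
\item[\rm(ii)] there are phases $\vartheta_n$ satisfying \eqref{eq:small},
with $\theta+\vartheta_n$ vacuum-free, such that the laws of
$X^{\theta+\vartheta_n}$ converge to $\mathbf P$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:equiv}, (ii) implies (i). Assume (i), and put
$\Phi_t\coloneqq X^\theta_t\circ\Phi$. Applying $\Phi_t^{-1}$ at each time
is a homeomorphism of the path space, and it takes $\mathbf P$ to a law
with uniform marginals. Lemma~\ref{lem:tiles} approximates this law by
flows $Z_t$ of exact fields. The laws of $\Phi_t\circ Z_t\circ\Phi^{-1}$
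then approximate $\mathbf P$. By Lemma~\ref{lem:change}, these flows are of
the form $X^{\theta,\bw}$ with $\bw$ exact. Theorem~\ref{thm:currents} and
a diagonal argument give (ii).
\end{proof}

\begin{remark}[Examples and the restriction on $T$]
The theorem applies to Nelson's diffusion
$\dd Y=(\bv+\frac12\nabla\log\rho)\,\dd t+\dd W$ with initial law $\mu_0$.
For $\Psi\equiv1$, all samples are at rest, and yet there are zero-free
waves converging uniformly to $1$ whose characteristic flows converge in
law to Brownian motion. The bound $T\le2\pi$ cannot be relaxed. By
\eqref{eq:revival}, the law of every characteristic flow repeats after time
$2\pi$, up to the translation $\mathsf s$, and limits inherit this
property. In particular, no limit is at rest until time $2\pi$ and moves
afterwards.
\end{remark}

We record the consequence needed for maps. Let $\mathcal G$ be the set of
lifted terminal maps of flows of $\bz/\rho_0$ with $\bz$ exact. These maps
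preserve $\mu_0$, and time reversal shows that $\mathcal G$ is closed under
inversion.

\begin{corollary}[Rearrangements of the reference]\label{cor:rearr}
Let $d\ge2$, and let $\xi,\xi'$ be random points of $\R^d$ whose
projections to $\T^d$ both have law $\mu_0$. There are $g_j\in\mathcal G$
such that the law of $(x,g_j(x)-x)\in\T^d\times\R^d$ under $\mu_0$
converges to that of $(\xi,\xi'-\xi)$.
\end{corollary}

\begin{proof}
After conjugation by $\Phi$, we may assume that $\mu_0=\dd x$. We use a
random intermediate point, following Brenier \cite{Brenier}. For $M\in\N$,
let $\zeta$ be uniform on $[0,2\pi M)^d$ and independent of $(\xi,\xi')$.
Let $\zeta'$ be the point of this cube congruent to $\zeta+\xi-\xi'$ modulo
$2\pi M$. It is also independent of $(\xi,\xi')$. The path equal to
$\xi+2t\zeta$ for $t\le\frac12$ and to $\xi'+2(1-t)\zeta'$ for
$\frac12\le t\le1$ is continuous on $\T^d$ and has uniform marginals. Its
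total displacement $\zeta-\zeta'$ equals $\xi'-\xi$ with probability
tending to one as $M\to\infty$. The total displacement is a continuous
function of the path, so Lemma~\ref{lem:tiles} gives the claim.
\end{proof}

\section{Universal Approximation of Transport Maps}\label{sec:maps}

In this section, we reduce the approximation of a map to that of its image
law, and then show when all laws can be approximated.

Let $\mathcal F$ be the set of Borel maps $F\colon\R^d\to\R^d$ for which
$F-\id$ is $2\pi\Z^d$-periodic. It contains the lifted sampling maps, and
every Borel self-map of $\T^d$ is induced by an element of $\mathcal F$. We
regard $F_\#\mu_0$ as a measure on $\T^d$ and metrize convergence in
measure by
\[
 \dist(F,G)\coloneqq\int_{\T^d}\min\{1,|F-G|\}\,\dd\mu_0\,.
\]
Continuous maps are dense in $\mathcal F$, and composition on the right
with a $\mu_0$-preserving map is an isometry. It follows that
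\begin{equation}\label{eq:compose}
 F_j\to F\,,\quad P_j\to P\,,\quad[P_j]_\#\mu_0=\mu_0
 \qquad\Longrightarrow\qquad F_j\circ P_j\to F\circ P\,.
\end{equation}

\subsection{Reduction to the terminal law}

We denote by $W_1$ the $1$-Wasserstein distance on $\T^d$.

\begin{theorem}[The terminal law is the only constraint]
\label{thm:reduction}
Let $d\ge2$ and $T>0$ with $T\notin2\pi\N$. For every phase $\theta$ and
every $F\in\mathcal F$, there are phases $\vartheta_n$ satisfying
\eqref{eq:small} such that
\[
 \limsup_{n\to\infty}\dist(X_T^{\theta+\vartheta_n},F)
 \le W_1(\mu_T^\theta,F_\#\mu_0)\,.
\]
Consequently, $F$ is a limit of sampling maps if and only if $F_\#\mu_0$ is
a limit of terminal laws. The same equivalence holds within the class of
vacuum-free phases.
\end{theorem}

\begin{proof}
Write $X=X^\theta$. Gluing an optimal coupling to the graphs of $F$ and
$X_T$, and choosing suitable lifts, we obtain $\xi,\xi'$ as in
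Corollary~\ref{cor:rearr} with
$\mathbb E|F(\xi)-X_T(\xi')|=W_1(\mu_T^\theta,F_\#\mu_0)$. The
corresponding maps $g_j$ satisfy
\[
 \dist(X_T\circ g_j,F)\to\mathbb E\min\{1,|X_T(\xi')-F(\xi)|\}\,.
\]
This is immediate when $X_T$ and $F$ are replaced by continuous elements of
$\mathcal F$. The error of that replacement is uniform in $j$, since $g_j$
preserves $\mu_0$. It remains to approximate $X_T\circ g$ for a fixed
$g\in\mathcal G$.

Write $T=2\pi N+r$ with an integer $N\ge0$ and $0<r<2\pi$. By
\eqref{eq:revival}, the map $P\coloneqq\mathsf s\circ X_{2\pi}$ preserves
$\mu_0$, and $X_{t+2\pi}=\mathsf s^{-1}\circ X_t\circ P$ almost everywhere.
Hence,
\begin{equation}\label{eq:iterate}
 X_T=\mathsf s^{-N}\circ X_r\circ P^N\,,
\end{equation}
and the same formula holds for every other phase.

Since $\rho_0>0$, we can choose $0<\tau<\min\{r,2\pi-r\}$ such that $\Psi$
has no zeros for $|t|\le\tau$. For these times, $X_t$ is a diffeomorphism.
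Let $g_t$ and $h_t$ be flows as in the definition of $\mathcal G$,
parametrized as follows. The flow $g_t$ passes from $\id$ to $g$ during a
compact subinterval of $(0,\tau)$, and $h_t$ passes from $\id$ to $g^{-1}$
during a compact subinterval of $(2\pi-\tau,2\pi)$. Define
\[
 Y_t\coloneqq\begin{cases}
 X_t\circ g_t&\text{for }0\le t\le2\pi-\tau\,,\\
 \mathsf s^{-1}\circ X_{t-2\pi}\circ h_t\circ P\circ g
 &\text{for }2\pi-\tau\le t\le2\pi\,.
 \end{cases}
\]
By Lemma~\ref{lem:change}, we have $Y=X^{\theta,\bw}$ for an exact field
$\bw$ that vanishes for $\tau\le t\le2\pi-\tau$. The flow $Y$ is defined on
a set of full measure. Theorem~\ref{thm:currents}, applied on $[0,2\pi]$,
gives phases satisfying \eqref{eq:small} with
\[
 X_r^{\theta+\vartheta_n}\to X_r\circ g\,,\qquad
 \mathsf s\circ X_{2\pi}^{\theta+\vartheta_n}\to g^{-1}\circ P\circ g
 \qquad\text{in measure}\,.
\]
By \eqref{eq:compose} and \eqref{eq:iterate}, the maps
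$X_T^{\theta+\vartheta_n}$ converge to
$\mathsf s^{-N}\circ X_r\circ P^N\circ g=X_T\circ g$.

The remaining assertions follow because convergence in measure implies
convergence of image laws, and because \eqref{eq:small} preserves the
absence of vacuum for large $n$.
\end{proof}

\subsection{Approximation of arbitrary laws and maps}

Part (ii) of the next proposition is the standard construction of geometric
optics. Part (i) requires no small parameter in the equation.

\begin{proposition}[Terminal laws]\label{prop:laws}
\leavevmode
\begin{itemize}
\item[\rm(i)] If $\rho_0\equiv1$ and $T/\pi$ is irrational, the measures
$\mu_T^\theta$ are narrowly dense among the probability measures on $\T^d$.
\item[\rm(ii)] For any $\rho_0$ and any smooth positive probability density
$\rho_\star$, there is a phase $\varphi$ such that $\varphi/T$ is
vacuum-free for small $T$ and $\rho^{\varphi/T}(\cdot,T)\to\rho_\star$
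uniformly as $T\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Every measurable function of modulus one is an $L^2$-limit of functions
$e^{\ii\theta}$ with $\theta$ smooth. As $S(T)$ is unitary, we may use such
functions as initial data. For $N\in\N$, put
$I\coloneqq\{0,\dots,N-1\}^d$, $\tau\coloneqq2\pi/N$, and
$Q\coloneqq[0,\tau)^d$. The functions
$h_n\coloneqq\mathbf 1_Q(\cdot+\tau n)$, $n\in I$, are the indicators of a
partition of $\T^d$. For numbers $c_n$ of modulus one and $\Lambda\in\N$,
the function
\[
 \psi_\Lambda(x)\coloneqq\sum_{n\in I}c_n\,e^{\ii T|n|^2/2}\,
 e^{\ii n\cdot x}\,h_n(\Lambda x)
\]
therefore has modulus one. By \eqref{eq:galilei},
\[
 S(T)\psi_\Lambda(x)=\sum_{n\in I}c_ne^{\ii n\cdot x}\,
 \bigl(S(\Lambda^2T)h_n\bigr)(\Lambda x-\Lambda Tn)\,.
\]
By Weyl's equidistribution theorem \cite{Weyl}, the pairs
$(\Lambda T/2\pi,\Lambda^2T/4\pi)$ are equidistributed modulo one. Choose
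$\Lambda\to\infty$ with $\Lambda T\to\tau$ modulo $2\pi$ and
$\Lambda^2T\to0$ modulo $4\pi$. Since $S(4\pi)=\id$, we obtain
\[
 \bigl\|S(T)\psi_\Lambda-D\,\mathbf 1_Q(\Lambda\,\cdot)\bigr\|_{L^2}\to0\,,
 \qquad D(x)\coloneqq\sum_{n\in I}c_ne^{\ii n\cdot x}\,.
\]
Thus, the terminal laws converge to $N^{-d}|D|^2\,\dd x$.

Given points $x_1,\dots,x_J$, let $N$ be a multiple of $J$. Divide $I$ into
$J$ equal slabs, and set $c_n\coloneqq e^{-\ii n\cdot x_j}$ on the $j$-th
slab. For fixed $l\in\Z^d$ and $N\to\infty$,
\[
 N^{-d}\int|D|^2e^{-\ii l\cdot x}\,\dd x
 =N^{-d}\sum_{n,\,n+l\in I}c_{n+l}\overline{c_n}
 \to\frac1J\sum_{j=1}^Je^{-\ii l\cdot x_j}\,.
\]
Every empirical measure is therefore a limit of terminal laws, and these
measures are dense.

(ii) The regularity theorem for periodic optimal transport \cite{Cordero},
followed by Schauder estimates, provides a smooth periodic $\varphi$ with
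$I_d+\nabla^2\varphi>0$ such that $\id+\nabla\varphi$ carries $\rho_0$ to
$\rho_\star$. The maps $\id+s\nabla\varphi$, $0\le s\le1$, are
diffeomorphisms. Hence, $\partial_s\phi+\frac12|\nabla\phi|^2=0$ has a
smooth solution on $[0,1]$ with initial value $\varphi$. Writing
$\Psi^{\varphi/T}(x,Ts)=a_T(x,s)e^{\ii\phi(x,s)/T}$, we find
\[
 \partial_sa_T+\nabla\phi\cdot\nabla a_T+\tfrac12a_T\Delta\phi
 =\tfrac{\ii T}2\Delta a_T\,,\qquad a_T(\cdot,0)=\sqrt{\rho_0}\,.
\]
As $\ii\Delta$ is skew-adjoint on every $H^r$, energy estimates give
$a_T=a_0+\cO(T)$ in $C([0,1];H^r)$ (\textit{cf}.~\cite[Sec.~3]{FKMS}). The
solution $a_0$ of the limiting transport equation is positive, and
$a_0(\cdot,1)^2=\rho_\star$.
\end{proof}

\begin{theorem}[Universal approximation]\label{thm:universal}
\leavevmode
\begin{itemize}
\item[\rm(i)] Let $\rho_0\equiv1$ and $T>0$. The sampling maps $X_T^\theta$
are dense in $\mathcal F$ if and only if $d\ge2$ and $T/\pi$ is irrational.
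The same equivalence holds for density in measure among the Borel self-maps
of $\T^d$.
\item[\rm(ii)] Let $d\ge2$ and let $\rho_0$ be smooth and positive. For
every $F\in\mathcal F$ and $\varepsilon>0$, there is $T_0>0$ such that, for
each $T\in(0,T_0)$, some vacuum-free phase $\theta$ satisfies
$\dist(X_T^\theta,F)<\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency in (i) follows from Theorem~\ref{thm:reduction} and
Proposition~\ref{prop:laws}(i). For (ii), approximate $F_\#\mu_0$ in $W_1$
by a smooth positive density and use Proposition~\ref{prop:laws}(ii)
instead.

If $d=1$, trajectories do not cross. Sampling maps therefore preserve the
cyclic order, and they cannot converge in measure to a reflection of the
circle. If $T/\pi$ is rational, the multiplier $e^{-\ii T|p|^2/2}$ is
periodic in $p\in\Z^d$, so $S(T)$ is a finite linear combination of
translations. The terminal densities are then bounded independently of
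$\theta$, and constant self-maps of $\T^d$ cannot be approximated.
\end{proof}

\begin{corollary}[Local universality on the whole space]\label{cor:Rd}
Consider \eqref{eq:model} on $\R^d$ with $d\ge2$ and any $T>0$. Let
$F\colon\R^d\to\R^d$ be Borel, $K\subset\R^d$ compact, and $\varepsilon>0$.
There is a smooth periodic function $\theta$ such that, for the reference
$\mathcal N(0,\sigma^2I_d)$ with $\sigma$ sufficiently large,
$\int_K\min\{1,|X_T^\theta-F|\}\,\dd x<\varepsilon$.
\end{corollary}

\begin{proof}
By the scaling $(x,t)\mapsto(x/\ell,t/\ell^2)$, we may assume that
$K\subset(-\pi,\pi)^d$ and that $T/\pi$ is irrational. Extend $F|_K$ to an
element of $\mathcal F$, and take $\theta$ from
Theorem~\ref{thm:universal}(i). For
$G_\sigma\coloneqq e^{-|x|^2/(4\sigma^2)}$, the functions $S(t)G_\sigma$
and their gradients converge boundedly and locally uniformly to $1$ and
$0$. Expand $e^{\ii\theta}$ in a Fourier series and use
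\eqref{eq:galilei}, which also holds on $\R^d$. This shows that
$S(t)(G_\sigma e^{\ii\theta})$ converges to the periodic solution
$S(t)e^{\ii\theta}$, locally uniformly together with its gradient.
Normalization does not affect the velocity. By Lemma~\ref{lem:gronwall},
almost every trajectory converges to that of the periodic solution.
\end{proof}

\begin{remark}[Scope of the universality results]
The waves in Theorem~\ref{thm:universal}(i) and Corollary~\ref{cor:Rd} may
have zeros, which almost every sample avoids. We give no bound on the
frequencies needed for a given accuracy. In Corollary~\ref{cor:Rd}, the
variance depends on the accuracy; approximation from one fixed reference on
$\R^d$ is not settled here. On the torus, Theorem~\ref{thm:reduction} also
shows that a loss depending only on the terminal density, as in \cite{AKS},
does not even approximately determine which reference sample is sent to
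which output.
\end{remark}

\section{Stability Above the Critical Exponent}\label{sec:stability}

In this section, we show that the exponent $\frac12$ in \eqref{eq:small}
cannot be increased, and that no positive exponent works on $\R^d$. The
perturbed wave may have zeros and arbitrarily large energy, so its velocity
need not be close to $\bv$. We therefore remove the oscillations of the
trajectories one frequency scale at a time.

\begin{theorem}[Stability of the characteristic flow]\label{thm:stable}
Let $d\ge1$ and $T>0$. Consider either smooth functions on $\T^d$ and
$s>\frac12$, or Schwartz functions on $\R^d$ and $s>0$. Let $\Psi_0$ and
$\Psi_0^n$ be such functions with $|\Psi_0^n|=|\Psi_0|$, and let
$\mu_0=|\Psi_0|^2\,\dd x$ be a probability measure. If $\Psi_0^n\to\Psi_0$
in $H^s$, the corresponding characteristic flows satisfy
\[
 \sup_{t\in[0,T]}|X_t^n-X_t|\to0\quad\text{in $\mu_0$-measure}\,.
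\]
\end{theorem}

\begin{proof}
Write $\psi=\Psi+u$ for the solution with datum $\Psi_0^n$, and let
$\varepsilon\coloneqq\|u(\cdot,0)\|_{H^s}\in(0,1]$. We regard all solutions
as functions on $\R^{d+1}$. Fix a compact set $K$ of initial points whose
$\Psi$-trajectories exist up to time $T$, with $\mu_0(K)$ close to one. Let
$N$ be given by Lemma~\ref{lem:gronwall} for $\bv=\Im(\nabla\Psi/\Psi)$.
Implicit constants do not depend on $u$ or on the dyadic indices below.

\emph{Step 1: Frequency envelopes.} Let $u=\sum_{j\ge0}u_j$ be a smooth
Littlewood--Paley decomposition in $x$. Let $\|f\|_*$ be the supremum of
the $L^2$-norms of $f$ over unit cubes in $\R^{d+1}$. For some
$\beta\in(0,\frac12)$,
\begin{equation}\label{eq:LP}
 \|u_j\|_*\lesssim\varepsilon\,2^{-(1/2+\beta)j}\,.
\end{equation}
On $\T^d$, this follows from unitarity. On $\R^d$, it follows from the
local smoothing estimate $\|S(t)f\|_*\lesssim\|f\|_{H^{-1/2}}$
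\cite{CS,Sjolin,Vega}.

A \emph{$j$-derivative} is a product of at most two of the operators
$2^{-j}\partial_{x_i}$ and $4^{-j}\partial_t$. Define
\[
 \omega_j(x,t)\coloneqq2^{(d+2)j}\bigl(1+4^j|x|^2+16^jt^2\bigr)^{-d-1}\,,
 \qquad[f]_j\coloneqq(\omega_j*|f|^2)^{1/2}\,.
\]
We have $\|[f]_j\|_*\lesssim\|f\|_*$ and
$\sup[f]_j\lesssim2^{(d+2)j/2}\|f\|_*$. The $j$-derivatives of $\omega_j$
are $\cO(\omega_j)$, so those of $[f]_j$ are $\cO([f]_j)$. In particular,
$[f]_j$ is \emph{slowly varying at scale $j$}: its values are comparable at
points with $|x-x'|\lesssim2^{-j}$ and $|t-t'|\lesssim4^{-j}$.

Put $a_j\coloneqq[u_j]_j$. For $j\ge1$, put
$U_j\coloneqq-2\ii\Delta^{-1}\nabla u_j$, so that
$\partial_tU_j=\nabla u_j$. The function $u_j$ has spatial frequencies
$\cO(2^j)$ and temporal frequencies $\cO(4^j)$. Hence, $u_j$ and $2^jU_j$
are convolutions of $u_j$ with parabolic dilates of Schwartz functions. By
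the Cauchy--Schwarz inequality, both functions and their $j$-derivatives
are $\cO(a_j)$.

\emph{Step 2: Correctors.} Define
\[
 y_j\coloneqq\Psi+\sum_{l\le j}u_l\,,\qquad z_j\coloneqq\psi-y_j\,,\qquad
 \delta_j\coloneqq2^{\beta j}\Bigl(2^{-j}+\sum_{l\le j}2^{l-j}a_l
 +[z_j]_j\Bigr)\,.
\]
By \eqref{eq:LP}, we have $\|\delta_j\|_*\lesssim2^{-j/2}$. All
$j$-derivatives of positive order of $y_j$ and $\delta_j$ are
$\cO(\delta_j)$. For $j\ge1$, set
\[
 R_j\coloneqq(|y_j|^2+\delta_j^2)^{1/2}\,,\qquad
 r_j\coloneqq\frac{\overline{y_j}}{R_j^2}\,,\qquad
 \eta_j\coloneqq\frac{a_j}{R_j}\,,\qquad D_j\coloneqq\Im(r_jU_j)\,.
\]
The function $r_j$ is a regularization of $1/\psi$. It satisfies
$|r_j|\le1/R_j$, and its $j$-derivatives of positive order are
$\cO(\delta_j/R_j^2)$. The functions $\delta_j$, $R_j$, and $\eta_j$ are
slowly varying at scale $j$. Moreover,
\begin{equation}\label{eq:D}
 \eta_j\le2^{-\beta j}\,,\qquad
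 2^j|D_j|+|\nabla D_j|+2^{-j}|\partial_tD_j|+4^{-j}|\nabla\partial_tD_j|
 \lesssim\eta_j\,.
\end{equation}
Choose $J$ so large that $\|\nabla z_J\|_*\le\varepsilon$. At points of $N$
where $\psi\ne0$, we have
\begin{gather*}
 \Im\frac{\nabla\psi}\psi=\bv+\sum_{j=1}^J\partial_tD_j+e\,,\\
 e\coloneqq\Im\frac{\nabla u_0+\nabla z_J-u\nabla\Psi/\Psi}{\psi}
 +\sum_{j=1}^J\Im\Bigl(\bigl(\tfrac1\psi-r_j\bigr)\nabla u_j
 -U_j\,\partial_tr_j\Bigr)\,.
\end{gather*}
We claim that
\begin{equation}\label{eq:error}
 \iint_N\Bigl(|e|+\sum_{j\ge1}2^j\eta_j^2\Bigr)|\psi|^2\,\dd x\,\dd t
 \lesssim\varepsilon\,.
\end{equation}
The first term of $e$ contributes $\cO(\varepsilon)$ by the Cauchy--Schwarz
inequality. For the others, use
$1-\psi r_j=(\delta_j^2-z_j\overline{y_j})/R_j^2$,
$|\psi|/R_j\le1+|z_j|/\delta_j$, and $a_j\le\delta_j$. These give
\[
 \Bigl(\bigl|\tfrac1\psi-r_j\bigr||\nabla u_j|+|U_j\partial_tr_j|
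 +2^j\eta_j^2\Bigr)|\psi|^2
 \lesssim2^ja_j\delta_j\Bigl(1+\frac{|z_j|^2}{\delta_j^2}\Bigr)\,.
\]
On a box of side $2^{-j}$ and duration $4^{-j}$, the functions $a_j$ and
$\delta_j$ are comparable to constants, and the mean of $|z_j|^2$ is
$\lesssim[z_j]_j^2\le\delta_j^2$. The integral of the right-hand side over
$N$ is thus
$\lesssim2^j\|a_j\|_*\|\delta_j\|_*\lesssim\varepsilon2^{-\beta j}$.
Summation proves \eqref{eq:error}.

\emph{Step 3: Removal of the oscillations.} Let $Y$ be a $\psi$-trajectory
starting in $K$, followed up to its exit time from $N$. Define
\begin{gather*}
 Y_J\coloneqq Y\,,\qquad Y_{j-1}\coloneqq Y_j-D_j(Y_j,t)\,,\\
 e_j\coloneqq\dot Y_j-\bv(Y,t)-\sum_{l=1}^j\partial_tD_l(Y_j,t)\,.
\end{gather*}
Then $e_J=e(Y,t)$, and differentiation gives
\[
 e_{j-1}=e_j-(\dot Y_j\cdot\nabla)D_j(Y_j,t)
 +\sum_{l=1}^{j-1}\bigl(\partial_tD_l(Y_j,t)
 -\partial_tD_l(Y_{j-1},t)\bigr)\,.
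\]
By \eqref{eq:D}, we have $|Y_j-Y|\lesssim2^{-j}$. Up to a constant factor,
we may therefore evaluate every $\eta_l$ with $l\le j$ at $(Y,t)$. Using
\eqref{eq:D} again, we find
\[
 |e_{j-1}|\le(1+C\eta_j)|e_j|
 +C\eta_j\Bigl(1+\sum_{l=1}^j2^l\eta_l\Bigr)\,.
\]
The product of the factors $1+C\eta_j$ is bounded, since
$\eta_j\le2^{-\beta j}$. With $E\coloneqq\sum_j2^j\eta_j^2$, the
inequalities of Young and Cauchy--Schwarz give
\[
 \sum_j\sum_{l\le j}2^l\eta_l\eta_j\lesssim E\,,\qquad
 \sum_j\eta_j\le E^{1/2}\le\varepsilon^{1/2}+\varepsilon^{-1/2}E\,.
\]
Hence,
\begin{equation}\label{eq:e0}
 |\dot Y_0-\bv(Y,t)|=|e_0|
 \lesssim|e|+\varepsilon^{1/2}+\varepsilon^{-1/2}E\,.
\end{equation}
Also, $\eta_j\le2^ja_j\lesssim\varepsilon2^{(d+4)j/2}$, so that, uniformly,
\begin{equation}\label{eq:Y0}
 |Y_0-Y|\lesssim\sum_{j\ge1}2^{-j}\min\{1,\varepsilon2^{(d+4)j/2}\}\to0
 \quad(\varepsilon\to0)\,.
\end{equation}

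\emph{Step 4: Conclusion.} The $\psi$-trajectories have marginals
$|\psi|^2\,\dd x$. By \eqref{eq:error}, the time integral of \eqref{eq:e0}
has $\mu_0$-integral $\cO(\varepsilon^{1/2})$ over $K$. Together with
\eqref{eq:Y0}, this shows that the supremum of the left-hand side of
\eqref{eq:defect}, with $\mathbf V=\bv$ and up to the exit time from $N$,
tends to zero in measure on $K$. Lemma~\ref{lem:gronwall} gives the
assertion on $K$, and $\mu_0(K)$ is arbitrarily close to one.
\end{proof}

\begin{corollary}[Sharpness of the exponent]\label{cor:sharp}
Let $\Psi_0$ be as in Theorem~\ref{thm:stable}, and let each $\vartheta_n$
be a smooth real function with bounded derivatives of all orders. Suppose
that $\vartheta_n\to0$ in $C^\alpha$, where $\alpha>\frac12$ on $\T^d$ or
$\alpha>0$ on $\R^d$. Then the characteristic flows of
$e^{\ii\vartheta_n}\Psi_0$ converge to that of $\Psi_0$ in the sense of
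Theorem~\ref{thm:stable}. In particular, Theorems~\ref{thm:currents}
and~\ref{thm:paths} fail if $\frac12$ in \eqref{eq:small} is replaced by a
larger number.
\end{corollary}

\begin{proof}
We may assume that $\alpha<1$. Choose $s<\alpha$ in the range of
Theorem~\ref{thm:stable}. We have $e^{\ii\vartheta_n}\to1$ in $C^\alpha$,
and multiplication is continuous from $C^\alpha\times H^s$ to $H^s$.
\end{proof}

\begin{remark}[Energy and the endpoint]
By interpolation, perturbations that tend to zero uniformly and have
bounded energy are covered by Theorem~\ref{thm:stable}. Any sequence in
Theorem~\ref{thm:paths} whose limit differs from the law of $X^\theta$ must
therefore have diverging energy. We do not decide whether the flow on
$\T^d$ is stable under perturbations that tend to zero in $C^{1/2}$.
\end{remark}

\end{document}
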